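# How Wide Must a Network Be to See Its Loss Barrier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the maximal update parameterization (μP), the loss barrier between two SGD runs branched from one checkpoint has a width limit at every fixed horizon. But which neurons produce the barrier after long training, and how many neurons does a proxy need to exhibit it? We give a sharp answer for one-hidden-layer networks with weight decay and large batch size $B$. The barrier is carried by the few neurons that the two runs send to different attractors. It has order $B^{-1/2}$, whereas the ensembling gain and all fixed-horizon barriers are $O(1/B)$. The critical width is $\sqrt B$. Narrower networks have no barrier in their training objective, networks at this width have a barrier with a mixed Poisson law, and wider networks agree with infinite width. The results cover horizons from $\log^2B$ to $e^{o(B)}$. They require a nondegenerate Morse–Smale limit of the noiseless dynamics, which we establish for tanh networks on orthonormal inputs.

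## 1 Introduction

Scaling limits are useful because they let a small model stand in for a large one. Anonymous (2027) extend this idea from hyperparameters to *linear mode connectivity* (LMC). They branch an SGD run into two copies and split the excess loss on the chord between them as $C=G-J$, where $J$ is the ensembling gain and $G$ the nonlinear interpolation gap. Under μP, they prove width limits for all three at any fixed horizon. Their experiments show two effects that these limits do not explain. Finite-size discrepancies build up much more in $G$ than in $J$, and positive barriers have a visibly non-quadratic shape.

A width limit treats the barrier as an average over neurons. Such an average describes a finite network only if many of its neurons contribute. This leads to our question:

*Which neurons carry the barrier, and how wide must a network be to contain any of them?*

In our setting, neurons eventually gather at finitely many attractors. Minibatch noise moves the boundaries between their basins by about $B^{-1/2}$. A neuron caught between the boundaries of the two runs ends at a different attractor in each, and we call it a *defector*. Defectors are rare, but each travels a distance of order one, so together they dominate the barrier.

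Our **contributions** are as follows:

- We prove that the long-time barrier is a sum of single-neuron curves over the defectors, and give an explicit limit for $\sqrt B\,C$.
- We identify $N\asymp\sqrt B$ as the exact threshold for barrier transfer, with a Poisson limit at the threshold.
- We show that the Hessian prediction of the barrier can be wrong by a fixed factor even as the barrier tends to zero.

## 2 Related Work

**Linear mode connectivity.** The branching experiment is due to Frankle et al. (2020). The decomposition $C=G-J$ and its fixed-horizon limit are due to Anonymous (2027), who also treat deeper networks. Second-order formulas for the barrier appear there and in Singh et al. (2024). Altıntaş et al. (2023) and Kwok et al. (2025) measure how barriers depend on batch size and perturbation size. Ferbach et al. (2024) prove that mean-field barriers vanish after permutation alignment. We study unaligned branches, letting width, batch size and horizon grow together.

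**Long-time width limits.** Our model is the mean-field network of Mei et al. (2018) and Chizat & Bach (2018). Chen et al. (2020) describe its $N^{-1/2}$ fluctuations. Glasgow et al. (2025) and Glasgow & Bruna (2026) bound prediction errors over long times, and Wang & Yang (2026) show that these errors can decay very slowly in $N$. From Glasgow et al. (2025) we take the idea of combining an *average* sensitivity bound with local convexity and a positive semidefinite interaction. Bounds at scale $N^{-1/2}$ cannot count defectors, which requires locating basin boundaries to within $o(1/N)$.

**Basin boundaries.** Grebogi et al. (1983) observed that a smooth basin boundary makes the fraction of uncertain initial conditions linear in the perturbation. Our volume estimate follows the spirit of Bowen & Ruelle (1975) and Harvey & Lawson (2001), and our formula for the boundary shift is of Melnikov (1963) type. The additional difficulty here is that the neurons themselves determine the boundary.

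## 3 Preliminaries

**Model setup.** Fix inputs $x_1,\dots,x_M\in\mathbb R^d$ and a data distribution on finitely many pairs $(m,y)$. The loss $\ell(f,y)$ is convex and $C^3$ in $f$ with $|\partial_f\ell|\le1$, as for logistic loss. For $F\in\mathbb R^M$, write $\ell(F):=\mathbb E\,\ell(F_m,y)$, and let $\Gamma(F)$ be the covariance of $\nabla_F\,\ell(F_m,y)$. The activation $\varphi$ is $C^3$, with $\varphi$ and $\varphi'$ bounded. For a neuron $z=(a,w)\in\mathbb R^{1+d}$ and $u\in\mathbb R^M$, set

$$\Phi(z):=\big(a\varphi(w\cdot x_m)\big)_{m\le M},\qquad V_u(z):=u\cdot\Phi(z)+\tfrac\lambda2|z|^2,\qquad S_u:=\mathrm{id}-\eta\nabla V_u,$$

where $\lambda>0$ is the weight decay. A *control* $u=(u_t)_{t\ge0}$ defines orbits $X_0(z;u):=z$ and $X_{t+1}(z;u):=S_{u_t}(X_t(z;u))$.

The initial neurons $z_1,\dots,z_N$ are i.i.d. from a law $\mu$ with a continuous, compactly supported density $\omega$. Let $\nu$ be their empirical measure, with $\nu:=\mu$ if $N=\infty$. Write $\nu[f]:=\int f\,d\nu$. SGD under μP (Yang & Hu, 2021) is the recursion

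$$u_t=\nabla\ell_t\big(\nu[\Phi(X_t(\cdot\,;u))]\big),\tag{1}$$

where $\ell_t$ is the average loss over $B$ fresh i.i.d. samples.

Choose $\mathcal Z:=\{|a|\le R,\ |w|\le R'\}$ so that its interior contains $\operatorname{supp}\omega$ and $S_u(\mathcal Z)$ for all $|u|\le2$ and $0<\eta\le1/\lambda$. This holds when $R$ and then $R'$ are large. We fix any $\eta>0$ such that

$$\eta\sup\|\nabla^2V_u\|\le\tfrac14,\qquad \eta\sup\|\nabla^2\ell\|\,\sup\|D\Phi\|^2\le\tfrac14,\tag{2}$$

with suprema over $\mathcal Z$, over $|u|\le2$, and over the convex hull of $\Phi(\mathcal Z)$.

**Branching and interpolation.** Branches A and B share the initialization and the first $b$ minibatches, and then sample independently until time $T$. Let $\Phi_{\rm ev}$ and $\ell_{\rm ev}$ be any $C^2$ evaluation features and loss. For $s\in[0,1]$, put

$$z(s):=(1-s)X_T(z;u^{\rm A})+sX_T(z;u^{\rm B}),\qquad F_{\rm ev}(s):=\nu[\Phi_{\rm ev}(z(s))],\qquad\mathcal L(s):=\ell_{\rm ev}(F_{\rm ev}(s)).$$

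The chord deviation and its components are

$$C(s):=\mathcal L(s)-(1-s)\mathcal L(0)-s\mathcal L(1),$$
$$G(s):=\mathcal L(s)-\ell_{\rm ev}\big((1-s)F_{\rm ev}(0)+sF_{\rm ev}(1)\big),\qquad J:=G-C.$$

The *barrier* is $\max_sC(s)$. This covers test loss and training loss. Appending $|z|^2$ to $\Phi$ also covers the *training objective* $\ell(F)+\frac\lambda2\nu[|z|^2]$.

**The reference run.** Bars denote the run with $\nu=\mu$ and $\ell_t=\ell$. Its predictions are $\bar F_t:=\mu[\Phi(\bar X_t)]$.

**Assumption 3.1** (Morse–Smale limit). The predictions $\bar F_t$ converge to some $F^*$. Put $u^*:=\nabla\ell(F^*)$, $V_*:=V_{u^*}$ and $S_*:=S_{u^*}$. The critical points of $V_*$ in $\mathcal Z$ are nondegenerate. Their stable and unstable manifolds under $S_*$ meet transversally, and every nonconstant orbit between critical points strictly lowers the Morse index.

The assumption involves neither finite width nor noise, and it imposes no rate of convergence. We call the local minima of $V_*$ *wells* and its other critical points *saddles*.

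## 4 Defectors and the Scaling of Loss Barriers

**Motivating example.** At fixed $T$, Grönwall's inequality shows that every neuron differs by $O_{\mathbb P}(B^{-1/2})$ between the branches. Hence $C=O_{\mathbb P}(1/B)$ at all widths. Now picture a double well. Near the ridge, differences grow exponentially, so after about $\log B$ steps a layer of thickness $B^{-1/2}$ has fallen to opposite sides. This suggests about $N/\sqrt B$ defectors, each contributing $1/N$ to the barrier. We now make this heuristic precise.

### 4.1 The Cost and Frequency of Defection

For wells $p\ne q$, let $\pi_{pq}$ be the fraction of neurons whose nearest well at time $T$ is $p$ in branch A and $q$ in branch B. Let $F^*_{\rm ev}:=\lim_t\mu[\Phi_{\rm ev}(\bar X_t)]$, which exists by § A.2. The single-neuron curve is

$$g_{pq}(s):=\nabla\ell_{\rm ev}(F^*_{\rm ev})\cdot\big[\Phi_{\rm ev}((1-s)p+sq)-(1-s)\Phi_{\rm ev}(p)-s\Phi_{\rm ev}(q)\big].$$

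To describe the frequency of defection, define the residual map

$$\mathcal R^\nu_t(u):=u_t-\nabla\ell\big(\nu[\Phi(X_t(\cdot\,;u))]\big).$$

The derivative $\mathsf R$ of $\mathcal R^\mu$ at $\bar u$ is lower triangular in time, with identity diagonal. Let $\xi_t\sim\mathcal N(0,2\Gamma(\bar F_t))$ be independent for $t\ge b$, let $\xi_t:=0$ for $t<b$, and set $v:=\mathsf R^{-1}\xi$. This is the linearized difference between the two controls.

Let $\Sigma$ be the set of $z\in\operatorname{int}\mathcal Z$ whose reference orbit converges to a saddle of index one. By lem. A.4, it is a $C^1$ hypersurface. For $z\in\Sigma$, the recursion $n_t=DS_{\bar u_t}(\bar X_t(z))\,n_{t+1}$ has a bounded solution with $|n_0|=1$, unique up to sign, and $n_0$ is normal to $\Sigma$. Let $\Sigma_{pq}$ be the part of $\Sigma$ separating the basins of $p$ and $q$, with $n_0$ pointing toward that of $q$. Define

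$$Y(z):=\eta\sum_{t\ge0}v_t\cdot D\Phi(\bar X_t(z))\,n_{t+1}(z),\qquad\rho_{pq}:=\int_{\Sigma_{pq}}Y_+\,\omega\,dS,\qquad\rho:=\sum_{p\ne q}\rho_{pq}.\tag{3}$$

Thus $B^{-1/2}Y$ is the leading-order gap between the two branches' boundaries, and $B^{-1/2}\rho_{pq}$ is the mass in that gap.

### 4.2 Scaling Limits for Chord Deviations

**Theorem 4.1** (Three width regimes). *Under assumption 3.1, $\mathbb E\rho=O(\gamma^{-b})$ for some $\gamma>1$. Fix $b$ and let $B\to\infty$, with $N\to\infty$ or $N=\infty$, $T\ge\log^2B$, and $\log T=o(B)$. Then, uniformly in $s$,*

$$J(s)=O_{\mathbb P}(B^{-1}),\qquad C(s)=\sum_{p\ne q}\pi_{pq}\,g_{pq}(s)+o_{\mathbb P}(B^{-1/2}).\tag{4}$$

*The same expansion holds for $G$, and for $C''$ with $g''_{pq}$ in place of $g_{pq}$. Moreover:*

1. ***Wide.*** *If $N/\sqrt B\to\infty$, then $(\sqrt B\,\pi_{pq})\to(\rho_{pq})$ in distribution. Two such widths trained on the same minibatches have chord deviations differing by $o_{\mathbb P}(B^{-1/2})$.*
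2. ***Critical.*** *If $N/\sqrt B\to\beta\in(0,\infty)$, then $(N\pi_{pq})\to(K_{pq})$ and $NC\to\sum K_{pq}g_{pq}$ in distribution. Given $\xi$, the $K_{pq}$ are independent Poisson variables with means $\beta\rho_{pq}$.*
3. ***Narrow.*** *If $N/\sqrt B\to0$, then all $\pi_{pq}$ vanish with probability tending to one, and $C,G=O_{\mathbb P}(B^{-1})$.*

The next theorem shows that these limits are nontrivial. Write $e_\chi$ for the unstable direction of an index-one saddle $\chi$.

**Theorem 4.2** (Sharpness). *In addition, suppose that:*

- *(P1) $\{\omega>0\}$ is connected and contains $0$, and at least two wells attract positive mass in the reference run;*
- *(P2) $\Gamma(F^*)$ is positive definite;*
- *(P3) for every index-one saddle $\chi$, either $D\Phi(\chi)e_\chi\ne0$, or else $\chi=0$, $\varphi(0)=0$, and the inputs are not all parallel.*

*Then $\rho>0$ almost surely, for every $b$. For both the training loss and the training objective, $\max_s\sum\rho_{pq}g_{pq}(s)>0$ almost surely. For the training objective and $N/\sqrt B\to\beta\in[0,\infty]$,*

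$$\mathbb P\big(\max_sC(s)>0\big)\ \longrightarrow\ 1-\mathbb E\,e^{-\beta\rho}.\tag{5}$$

The proofs are in § C and § D.

## 5 Linear Mode Connectivity in Tanh Networks

All hypotheses can be verified in a standard setting (§ E).

**Proposition 5.1.** *Take $\varphi=\tanh$, logistic loss, and $M\ge2$ orthonormal inputs, each occurring with both labels. Let $\lambda<|\nabla\ell(0)|$. Let $\omega$ be even, with $\{\omega>0\}$ connected and containing $0$. Then assumption 3.1 and (P1)–(P3) hold. There are two wells $\pm p$, and the origin is the only saddle.*

Write $p=(a,w)$ and $w_m:=w\cdot x_m$. For the training loss, the critical point equations in § E show that both types of defector have the curve

$$g(s)=\lambda\sum_mw_m\cosh^2(w_m)\,\big[\tanh w_m-(1-2s)\tanh((1-2s)w_m)\big].$$

**Consequence ①:** *A narrow proxy gives the wrong verdict on LMC.* By (5), the training objective has no barrier for $N\ll\sqrt B$ and has one for $N\gg\sqrt B$, each with probability tending to one. The predictions converge to the same $F^*$ in both regimes.

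**Consequence ②:** *Arbitrarily small barriers need not be quadratic.* In the wide regime, $C(s)/C(\frac12)\to g(s)/g(\frac12)$ in probability. The midpoint Hessian prediction of Anonymous (2027) equals $-C''(\frac12)/8$, and

$$\frac{-C''(1/2)/8}{C(1/2)}\ \xrightarrow{\ \mathbb P\ }\ \frac{\sum_mw_m^2\cosh^2w_m}{\sum_mw_m\tanh w_m\cosh^2w_m}\ >\ 1.$$

The mean squared displacement tends to zero, but the neurons responsible for the barrier move by order one.

## 6 Conclusion

After long training, the barrier is a count of rare neurons, and it transfers across widths exactly when that count is large. This provides a mechanism for the non-quadratic curves and the finite-size sensitivity of $G$ observed by Anonymous (2027). We do not show that it causes these effects in transformers. Our results concern one hidden layer, positive weight decay and compactly supported initialization, and we have verified assumption 3.1 only in the setting of § 5. Whether that assumption holds for generic data remains open.

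# Appendices

The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of $N$, $B$ and $t$. The constants $c>0$ and $\theta\in(0,1)$ may change between lines.

## A Dynamics of a Single Neuron

### A.1 Itineraries

At a critical point $p$, the matrix $DS_*(p)$ is symmetric, with spectrum in $[\frac34,\frac54]\setminus\{1\}$. Split $z-p=z^{\rm u}+z^{\rm s}$ along its expanding and contracting eigenspaces, and define the *box* $U_p:=\{|z^{\rm u}|\le r,\ |z^{\rm s}|\le r\}$. For a well, let $U'_p$ be the ball of radius $2r$.

For a saddle $\chi$, let $\Lambda_\chi$ be the largest eigenvalue and $\mathcal J_\chi$ the product of the eigenvalues above one. Put $\Lambda:=\min_\chi\Lambda_\chi$, or $\frac54$ if there are no saddles. Fix $1<\gamma<\gamma'<\Lambda$ and set

$$\|u\|:=\sup_t\gamma^{-t}|u_t|,\qquad\|u\|_n:=\max_{t\le n}\gamma^{-t}|u_t|.$$

Take $r$ small and then $r_0$ small. For $|u-u^*|\le r_0$, no step leads from one box to another. At a well, $S_u$ contracts both $U_p$ and $U_p'$ into themselves. At a saddle, $DS_u$ strictly preserves the *cone* $\{|z^{\rm s}|\le|z^{\rm u}|\}$ and expands unstable components within it, by at least $\gamma'$ if the index is one. Vectors that remain outside the cone decay exponentially.

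A *stay* is a maximal time interval spent in one saddle box. During a stay, $|z^{\rm s}_{t+1}|\le\theta|z^{\rm s}_t|$ and $|z^{\rm u}_t|\le\theta|z^{\rm u}_{t+1}|$, up to errors $O(r|X_t-\chi|+|u_t-u^*|)$. Summing over the stay, or any subinterval, gives

$$\sum_t|X_t-\chi|\lesssim1+\sum_t|u_t-u^*|.\tag{6}$$

A *disc* in $U_\chi$ is a $C^1$ graph over $\{|z^{\rm u}|\le r\}$ with slope at most one. We measure its subsets by Lebesgue measure in $z^{\rm u}$. We use two standard facts.

**(H1) Graph transform** (Katok & Hasselblatt, 1995, § 6.2). If $\mathcal D$ is a disc, so is $S_u(\mathcal D)\cap U_\chi$, and its graph extends slightly beyond the box. The induced map on $z^{\rm u}$ is injective, with Jacobian $\mathcal J_\chi+O(|z-\chi|+|u-u^*|)$. The $n$-th successive image converges in $C^1$ to $W^{\rm u}_{\rm loc}(\chi)$ as $n\to\infty$ and $\sup_t|u_t-u^*|\to0$, uniformly in $\mathcal D$.

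**(H2) Inclination lemma** (Palis & de Melo, 1982, ch. 2). Suppose a $C^1$ submanifold of dimension $\operatorname{ind}\chi$ crosses $W^{\rm s}_{\rm loc}(\chi)$ transversally. Then some iterate of $S_*$ maps a neighborhood of the crossing point in the submanifold onto a disc. This persists under $C^1$-small changes of the submanifold and the maps.

**Lemma A.1** (Itineraries). *For small $r_0$, there is $k_0$ such that the following hold whenever $\sup_t|u_t-u^*|\le r_0$.*

*(i) Every orbit spends at most $k_0$ steps outside the boxes. At most one of its stays at index-one saddles is longer than $k_0$.*

*(ii) Let $(i_t)_{t<n}$ be a word whose letters are saddles or $*$, with at most $k_0$ stars, and put $\mathcal J_*:=1$. The set of $z$ with $X_t(z;u)\in U_{i_t}$ whenever $i_t\ne*$ has Lebesgue measure*

$$\lesssim\prod_{t<n}\mathcal J_{i_t}^{-1}e^{a_0|u_t-u^*|},$$

*where $a_0$ does not depend on $r_0$.*

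*Proof.* **Step ①: Time outside the boxes.** We have $V_*(S_uz)\le V_*(z)-\frac\eta2|\nabla V_*(z)|^2+O(r_0)$. A step outside the boxes therefore lowers $V_*$ by some $c(r)>0$. A step can raise $V_*$ only within a band of width $O(r_0)$ around a critical value. The length of $[\min V_*,V_*(X_t)]$ with these bands removed is thus nonincreasing, and it drops by at least $c(r)/2$ at each step outside the boxes.

**Step ②: Long stays.** If the second part of (i) fails, there are controls converging uniformly to $u^*$ and orbits with two index-one stays whose lengths diverge. Pass to a subsequence in which the order of the stays and the gaps between them are fixed, and each stay either has constant length or is *long*, meaning that its length diverges. Along a further subsequence, each passage between consecutive long stays converges to a nonconstant connecting orbit of $S_*$. The index strictly decreases along each of these, a contradiction.

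**Step ③: Volume.** If (ii) fails for every $r_0$ and every implied constant, there are controls converging uniformly to $u^*$ and words for which the ratio of the two sides diverges. Pass to a subsequence as in Step ②, and overwrite the stays of constant length with stars. Let $\chi_1,\dots,\chi_k$ be the saddles of the long stays.

We claim the following for each $j$ and each fixed $m$. In any disc of $U_{\chi_j}$, the points that follow the word from step $m$ of stay $j$ onward have measure at most a constant times the corresponding part of the product.

We use descending induction on $j$. By (H1), at the end of the stay these points form a subset $E$ of a disc $\mathcal D'$. By (6), the injective map onto $E$ has Jacobian $\gtrsim\prod_t\mathcal J_{\chi_j}e^{-a_0|u_t-u^*|}$, with the product taken over the stay. This settles $j=k$.

For $j<k$, let $l$ be the number of steps to the next long stay. Along the sequence, $\mathcal D'\to W^{\rm u}_{\rm loc}(\chi_j)$ in $C^1$, and $E$ accumulates only on the compact set

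$$W^{\rm u}_{\rm loc}(\chi_j)\cap S_*^{-l}W^{\rm s}_{\rm loc}(\chi_{j+1}).$$

Near a point of this set, cut the $z^{\rm u}$-space into parallel slices of dimension $\operatorname{ind}\chi_{j+1}$. By transversality, their direction can be chosen so that $S_*^l$ maps the slice of $W^{\rm u}_{\rm loc}(\chi_j)$ through the point transversally to $W^{\rm s}_{\rm loc}(\chi_{j+1})$. By (H2), a fixed number of further steps maps each nearby slice of $\mathcal D'$ into a disc, with bounded distortion. The induction hypothesis bounds $E$ on each slice. Fubini's theorem and a finite cover prove the claim.

The same slicing, with $\mathcal Z$ in place of $\mathcal D'$, treats the steps before the first long stay. The ratio is therefore bounded, a contradiction. ∎

### A.2 Contraction in the Wells

**Lemma A.2** (Contraction with feedback). *Let $X,X'$ be $\mathcal Z$-valued maps such that, for each $z$ in a set $\mathcal G$, the points $X(z)$ and $X'(z)$ lie in a common $U_p'$. Let*

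$$u=\nabla\ell(\nu[\Phi(X)])+e,\qquad u'=\nabla\ell(\nu[\Phi(X')])+e'.$$

*Put $D:=\|1_{\mathcal G}(X-X')\|_{L^2(\nu)}$ and $H:=\|1_{\mathcal G^c}(X-X')\|_{L^1(\nu)}+|e-e'|$. Then $|u-u'|\lesssim D+H$. If $u$ and $u'$ are within $r_0$ of $u^*$, then also*

$$\|1_{\mathcal G}(S_uX-S_{u'}X')\|_{L^2(\nu)}\le\theta D+O(H).$$

*Proof.* The first bound is Lipschitz continuity. For the second, let $p(z)$ be the common well and $\Delta:=1_{\mathcal G}(X-X')$. Define $(\mathsf A\Delta)(z):=DS_*(p(z))\Delta(z)$ and $\mathsf P\Delta:=\nu[D\Phi(p(\cdot))\Delta]$. The mean value formula gives

$$1_{\mathcal G}(S_uX-S_{u'}X')=(\mathsf A-\eta\,\mathsf P^\top\mathsf H\mathsf P)\Delta+O_{L^2}\big((r+r_0)D+H\big),$$

where $\mathsf H\succeq0$ is an average of Hessians of $\ell$. By (2), the operator in parentheses is self-adjoint with spectrum in $[\frac12,1-c]$, where $c$ does not depend on $r$. ∎

By lem. A.1(i), there are only polynomially many words of each length. Applying part (ii) from a large time on, the reference mass outside the well boxes decays exponentially. Now apply lem. A.2 to $\bar X_{t+1}$ and $\bar X_t$, with $\mathcal G$ the set of neurons in well boxes at time $t$. It shows that $\|\bar X_{t+1}-\bar X_t\|_{L^2(\mu)}$ decays exponentially. Hence $\bar X_t$ converges in $L^2(\mu)$, and

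$$|\bar F_t-F^*|+\mu[\operatorname{dist}(\bar X_t,\text{wells})]\lesssim\theta^t.\tag{7}$$

Fix $t_0$ with $\sum_{t\ge t_0}|\bar u_t-u^*|\le r_0/2$. Call $u$ *admissible* if $\sum_t|u_t-\bar u_t|\le r_0/2$. Closeness to $\bar u$ will always refer to this sum. For admissible controls, lem. A.1 applies from time $t_0$. Its volume bound then holds for $\mu$, because $X_{t_0}$ is injective with Jacobian bounded below.

### A.3 Amplification

For admissible $u$, let $\tau(z;u)$ be the first time $t\ge t_0$ at which the orbit is in a well box. It is finite almost everywhere. Put $\Lambda_t:=\Lambda_\chi$ if $t\ge t_0$ and $X_t$ is in a saddle box $U_\chi$, and $\Lambda_t:=\Lambda$ otherwise. Define

$$W_t:=\prod_{j<\min(t,\tau)}\Lambda_j,\qquad W:=W_\tau.$$

Let $\iota$ be $\tau$ minus the length of the longest index-one stay after $t_0$.

**Lemma A.3** (Amplification). *Let $u,u'$ be admissible and $h\ge\|u-u'\|$.*

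*(i) $\mu\{W\ge R,\ \iota\ge n\}\lesssim\theta^n/R$ for all $R>0$ and $n\ge0$.*

*(ii) If $hW(z;u)\le c$, both orbits of $z$ lie in a common $U'_p$ from time $\tau\le\log W/\log\Lambda$ on.*

*(iii) For every measurable set $Q$,*
$$\mu\big[1_Q|X_t(\cdot\,;u)-X_t(\cdot\,;u')|\big]\lesssim h\,\big(1+t+\mu(Q)\gamma^t\big).$$

*Proof.* By lem. A.1(i), all but boundedly many of the steps counted by $\iota$ occur at saddles of index at least two, where $\Lambda_\chi/\mathcal J_\chi<1$. By lem. A.1(ii), each word therefore has mass $\lesssim\theta^\iota/W$. For given $\iota$, there are polynomially many choices of the word apart from the length of its longest index-one stay. Since $W$ is geometric in that length, summing over $W\ge R$ and then over $\iota\ge n$ proves (i).

Let $d_t$ be the distance between the two orbits. For $t<\tau$,

$$d_{t+1}\le\Lambda_t\big(1+\beta_t+O(d_t)\big)d_t+O(\gamma^th),$$

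where $\beta_t\ge0$ and $\sum_t\beta_t\lesssim1$ by (6) and lem. A.1(i). As long as $\sum_{j<t}d_j\le1$, this gives $d_t\lesssim hW_t\sum_j(\gamma/\Lambda)^j\lesssim hW_t$. Because $W_t$ grows geometrically, the condition persists while $hW_t\le c$. This proves (ii).

After time $\tau$, two such orbits satisfy $d_{t+1}\le\theta d_t+O(\gamma^th)$. Thus $d_t\lesssim h(W_t+\gamma^t)$ whenever $hW_t\le c$, and otherwise this bound holds because $\mathcal Z$ is bounded. Finally, (i) and $W_t\le\min(W,2^t)$ give $\mu[W_t]\lesssim1+t$, which proves (iii). ∎

### A.4 Motion of the Basin Boundary

Let $M_t$ be symmetric matrices with spectra in $[\frac34,\frac54]$. Suppose that from some fixed time on they are within $O(r+r_0)$ of $DS_*(\chi)$, where $\chi$ has index one. Then $n_t=M_tn_{t+1}$ has a nonzero bounded solution, unique up to scale. It is obtained by iterating the invariant cone backward, and it satisfies $|n_t|\lesssim\gamma'^{-t}|n_0|$. It is unique because solutions outside the cone grow exponentially. By compactness and uniqueness, it depends continuously on $(M_t)$ in the product topology. If $M_t\to DS_*(\chi)$, its direction tends to $\pm e_\chi$.

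This defines $n_t(z)$ in § 4.1. Write $c_t(z):=D\Phi(\bar X_t(z))\,n_{t+1}(z)$.

**Lemma A.4** (Boundary charts). *Let $z_0\in\Sigma$, and use coordinates $z=z_0+z^\parallel+z^\perp n_0(z_0)$. There are a cylinder $O$ around $z_0$ and wells $p,q$, possibly equal, such that the following hold for $u$ near $\bar u$.*

*(i) Each vertical segment of $O$ contains exactly one point, $z^\perp=\sigma(z^\parallel;u)$, whose orbit converges to a saddle. Points below it reach $U_p$ and points above it reach $U_q$, within $O(1+\log(1/|z^\perp-\sigma|))$ steps.*

*(ii) $\Sigma\cap O$ is a $C^1$ graph with normal $n_0$. Uniformly in $z\in\Sigma\cap O$, as $u,u'\to\bar u$,*

$$\sigma(z^\parallel;u)-\sigma(z^\parallel;u')=\frac{\eta\sum_t(u_t-u'_t)\cdot c_t(z)}{n_0(z)\cdot n_0(z_0)}+o(\|u-u'\|).\tag{8}$$

*Proof.* **Step ①: The graph.** Let $\chi$ be the limit of $\bar X_t(z_0)$. Since $n_t\cdot D\bar X_t(z_0)n_0=1$ and $n_t\to0$, the vector $D\bar X_t(z_0)n_0$ is unbounded and must enter the cone. Fix a time at which it is strictly inside the cone and after which $\bar X_t(z_0)$ remains well inside $U_\chi$. At that time, short vertical segments near $z_0$ are mapped to curves tangent to the cone.

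Two points on such a curve keep their order and separate by a factor of at least $\gamma'$ per step while both remain in the box. Orbits leave the box only through its two unstable faces, and leaving through a given face is an open condition. The endpoints of the segment through $z_0$ leave through opposite faces. So do the endpoints of nearby segments under nearby controls.

By connectedness, some point of each segment never leaves, and it converges to $\chi$ by (6). Expansion gives its uniqueness, as well as the exit side and exit time of the other points. If $O$ is small, all stays are long, so exits occur near a compact piece of an unstable branch of $\chi$. Each branch is connected and, by assumption 3.1, covered by basins of wells. It therefore lies in one basin. Boundedly many further steps prove (i).

**Step ②: The shift.** Take two orbits $X_t,X'_t$ that never leave, with controls $u,u'$. Their difference satisfies

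$$\Delta_{t+1}=M_t\Delta_t-\eta D\Phi(X'_t)^\top(u_t-u'_t),$$

where $M_t$ averages $DS_{u_t}$ over the segment between them. Pair this with the bounded solution of $\tilde n_t=M_t\tilde n_{t+1}$ and telescope:

$$\tilde n_0\cdot\Delta_0=\eta\sum_t(u_t-u'_t)\cdot D\Phi(X'_t)\,\tilde n_{t+1}.$$

For small $O$, the unit vector $\tilde n_0$ is near $n_0(z_0)$. Hence $\sigma$ is Lipschitz in $u$ for the norm $\|\cdot\|$. Continuity of $\tilde n$ and domination by $(\gamma/\gamma')^t$ now give (8). Taking $u=u'=\bar u$ shows that the graph is $C^1$ with normal $n_0$. ∎

## B Stability of Training Below the Scale of One Neuron

Set

$$\varepsilon:=B^{-1/2},\qquad\delta:=\max(\varepsilon,1/N),\qquad T_0:=\lceil\log^2(1/\delta)\rceil,\qquad\alpha:=\log_2\gamma\in(0,1).$$

Let $\zeta_t$ collect, for both branches, the minibatch frequencies minus their means, divided by $\varepsilon$. By the central limit theorem and the uniform variance bound, $\zeta$ converges in law in the Hilbert space with squared norm $\sum_t(1+t)^{-2}|\zeta_t|^2$. By Skorokhod's theorem, we may assume almost sure convergence.

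We condition on the minibatches until Step ④ of § C. Constants may depend on them unless stated otherwise. In each branch, the noise $e_t:=\nabla\ell_t-\nabla\ell$ then satisfies $|e_t|\lesssim\varepsilon(1+t)$.

Fix a large $t_1\ge t_0$, chosen in lem. B.3, and let $Q:=\{z:\bar X_{t_1}(z)\text{ lies in no well box}\}$. Call $\nu$ *regular* if it satisfies two conditions. First, its 1-Wasserstein distance from $\mu$ is at most $\delta^{c_0}$, for a small fixed $c_0>0$. Second, for all admissible $u,u'$ and all $t\le T_0$, the function $f:=1_Q|X_t(\cdot\,;u)-X_t(\cdot\,;u')|$ satisfies

$$\nu[f]\le2\mu[f]+T_0^4\,\delta\,\gamma^t\|u-u'\|^\alpha+\delta^2.\tag{9}$$

The measure $\mu$ itself is regular. All estimates below are uniform over regular $\nu$.

**Lemma B.1** (Regularity). *Fix $k$. With probability $1-o(\delta^k)$ over $z_{k+1},\dots,z_N$, the measure $\nu$ is regular for every choice of $z_1,\dots,z_k\in\mathcal Z$.*

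*Proof.* Since $N\ge1/\delta$, Hoeffding's inequality gives the masses of all cubes in a grid of side $\delta^{2c_0}$ to within $\delta^{1/3}$, except with probability $\exp(-\delta^{-c})$. For small $c_0$, this implies the Wasserstein bound.

For (9), note that $\sup f\lesssim\min(1,2^t\|u-u'\|)\le\gamma^t\|u-u'\|^\alpha$. Take a $4^{-T_0}$-net of the admissible controls up to time $T_0$, of size $\exp(O(T_0^2))$. For each pair in the net and each $t$, Chernoff's bound gives

$$\sum_{i>k}f(z_i)\le2N\mu[f]+T_0^3\sup f,$$

except with probability $e^{-T_0^3}$. The first $k$ neurons add at most $k\sup f$. Passing from the net to arbitrary controls changes the terms of (9) by $e^{-cT_0}=o(\delta^2)$. A union bound finishes the proof. ∎

**Lemma B.2** (Coarse stability). *For regular $\nu$, each branch satisfies $\max_{t\le T_0}|u_t-\bar u_t|\lesssim\delta^c$. If also $\max_{t\le T}\sup|e_t|\to0$, then $\max_{T_0\le t\le T}|u_t-u^*|\to0$.*

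*Proof.* Grönwall's inequality bounds the differences from the reference control and the reference orbits by $e^{O(t+1)}\delta^{c_0}$. This is $O(\delta^c)$ up to time $t_2:=\lfloor c'\log(1/\delta)\rfloor$, for small $c'$. By (7) and the Wasserstein bound, $\nu[\operatorname{dist}(X_{t_2},\text{wells})]\lesssim\delta^c$.

Let $X'(z)$ be the well nearest to $X_{t_2}(z)$, and let $\mathcal G$ be the set where $X_{t_2}$ lies in a well box. The configuration $X'$ is fixed by $S_*$. Apply lem. A.2 repeatedly with $u'=u^*$. The quantities $|e'|$, $\nu(\mathcal G^c)$ and the initial $D$ are all $O(\delta^c)$. By induction, for $t\ge t_2$,

$$|u_t-u^*|\lesssim\delta^c+\max_{j\le t}\sup|e_j|,$$

as long as the right side is small. Both claims follow. ∎

**Lemma B.3** (Fine stability). *For regular $\nu$, controls $u,u'$ near $\bar u$, and $n\le T_0$,*

$$\|u-u'\|_n\lesssim\|\mathcal R^\nu(u)-\mathcal R^\nu(u')\|_n+o(\delta).$$

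*The constant depends neither on the minibatches nor on $b$.*

*Proof.* By causality, we may reset both controls to $\bar u$ after time $n$. Let $h$ and $E$ be the norms on the left and right. Up to time $t_1$, Grönwall's inequality bounds all differences of controls and orbits by $O_{t_1}(E)$.

From time $t_1$ on, apply lem. A.2 with $\mathcal G=Q^c$. By lem. A.3(iii), $\mu[f]\le\kappa\gamma^th$ for $t\ge t_1$, where $\kappa\to0$ as $t_1\to\infty$. So (9) gives

$$H\le\gamma^t\big(E+2\kappa h+T_0^4\delta h^\alpha+\delta^2\big).$$

Summing the contraction yields

$$h\le O_{t_1}(E)+a_1\big(2\kappa h+T_0^4\delta h^\alpha+\delta^2\big),$$

with $a_1$ independent of $t_1$. Choose $t_1$ so that $2a_1\kappa\le\frac14$. Young's inequality bounds $a_1T_0^4\delta h^\alpha$ by $h/4+O((T_0^4\delta)^{1/(1-\alpha)})$, and the last term is $o(\delta)$. ∎

When studying time $T_0$, we reset the branch controls to $\bar u$ after $T_0$. By lem. B.2, they then converge to $\bar u$.

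**Corollary B.4.** *For regular $\nu$:*

*(i) $\|u^{\rm A}-u^{\rm B}\|\lesssim\varepsilon\|\xi\|+o(\delta)$, with the constant of lem. B.3, and $(u^{\rm A}_t-u^{\rm B}_t)/\varepsilon\to v_t$ for each $t$.*

*(ii) Moving $k$ initial neurons by at most $\varkappa$, while preserving regularity, changes each branch control by $O(k\delta\varkappa^\alpha)+o(\delta)$ in $\|\cdot\|$.*

*Proof.* By (1), the residual of a branch is $e_t$ evaluated at its predictions. After division by $\varepsilon$, it is $O(1+t)$ and converges at each $t$ to a limit independent of $\nu$. It therefore converges in $\|\cdot\|$. The difference of the two branches' limits has the law of $\xi$, and we identify it with $\xi$.

Lemma B.3 gives the bound in (i). The limit follows by induction on $t$, because $\mathcal R_t^\nu\to\mathcal R^\mu_t$ in $C^1$. For (ii), moving the neurons changes $\mathcal R^\nu_t$ by $\lesssim(k/N)\min(1,2^t\varkappa)\le k\delta\gamma^t\varkappa^\alpha$, and it changes the noise term by $o(\varepsilon)$ in $\|\cdot\|$. Apply lem. B.3 again. ∎

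## C Proof of Theorem 4.1

A neuron has *type* $(p,q)$ if at time $T_0$ it lies in $U'_p$ in branch A and in $U'_q$ in branch B. It is *undecided* if it has no type. It is *exceptional* if it is undecided or has a type with $p\ne q$.

**Step ①: Localization.** Condition on $z_2,\dots,z_N$ in the event of lem. B.1. Let $\hat u$ be the control of branch A with $z_1$ replaced by $0$. It does not depend on $z_1$, and both true controls are within $O(\delta)$ of it by cor. B.4. By lem. A.3(ii), neuron 1 can be exceptional only if $W(z_1;\hat u)\ge c/\delta$. By lem. A.3(i),

$$\mathbb P\big(\text{neuron 1 is exceptional and }\iota(z_1;\hat u)\ge n\big)\lesssim\theta^n\delta+o(\delta).$$

Fix $n\ge t_0$. If $W\ge c/\delta$ and $\iota<n$, the orbit stays in one index-one box from time $n$ until a time that diverges. By compactness, $z_1$ is then within $o(1)$ of the compact set $\Sigma^n\subset\Sigma$ of points in $\operatorname{supp}\omega$ whose reference orbit stays in such a box from time $n$ on.

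Choose $\psi:\mathcal Z\to[0,1]$ equal to one near $\Sigma^n$. We take it to be a finite sum of nonnegative continuous functions, each compactly supported in a chart of lem. A.4. *Mark* each neuron independently with probability $\psi(z_i)$. The expected fraction of unmarked exceptional neurons is $O(\theta^n\delta)+o(\delta)$.

**Step ②: Joint probabilities.** Fix $k$ of these summands $\psi_j$, with their charts, and $k$ types with $p_j\ne q_j$. Condition on $z_{k+1},\dots,z_N$ in the event of lem. B.1, and on $z_1^\parallel,\dots,z_k^\parallel$. Let $\hat u^{\rm A},\hat u^{\rm B}$ be the controls obtained after moving each of $z_1,\dots,z_k$ vertically onto $\Sigma$. They do not depend on the coordinates $z^\perp_j$.

All controls converge to $\bar u$. By lem. A.4, the $k$ neurons can therefore all be exceptional only if each is within $o(1)$ of $\Sigma$. In that range, cor. B.4(ii) and (8) give, for either branch,

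$$\sigma(z_j^\parallel;u)=\sigma(z_j^\parallel;\hat u)+o(\delta).$$

A neuron at distance at least $\delta^2$ from both boundaries is decided by time $T_0$, by lem. A.4(i). Hence the set of $(z_j^\perp)_{j\le k}$ producing the prescribed types lies between two products of intervals whose endpoints differ by $o(\delta)$.

By (8), cor. B.4(i) and dominated convergence, the $j$-th interval has length $\varepsilon Y_+/(n_0\cdot n_0(z_0))+o(\delta)$. Here the chart is oriented from $p_j$ to $q_j$; if it separates other wells, the leading term is absent. Since $dz^\parallel/(n_0\cdot n_0(z_0))$ is surface measure,

$$\mathbb E\prod_{j\le k}\psi_j(z_j)\,1\{j\text{ has type }(p_j,q_j)\}=\prod_{j\le k}\Big(\varepsilon\int_{\Sigma_{p_jq_j}}\psi_jY_+\,\omega\,dS\Big)+o(\delta^k).\tag{10}$$

The same argument with $k=1$ shows that a neuron is marked and undecided with probability $o(\delta)$.

**Step ③: Counting.** Define $\rho_{pq}^\psi$ by inserting $\psi$ into (3).

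- If $N\varepsilon\to\beta<\infty$, then $N\delta$ is bounded. By (10) and exchangeability, the joint factorial moments of the marked counts converge to those of independent Poisson variables with means $\beta\rho^\psi_{pq}$. This implies convergence in distribution.
- If $N\varepsilon\to\infty$, then $\delta=\varepsilon$. The cases $k=1,2$ show that the marked fractions, divided by $\varepsilon$, converge in $L^2$ to $\rho^\psi_{pq}$.
- If $N=\infty$, neuron 1 is a test neuron with no influence on the controls, and $k=1$ gives the same limit.

In the last case, lem. A.3 and cor. B.4(i) also give $\sum\rho^\psi_{pq}\lesssim\|\xi\|$, with a constant independent of $\psi$, $b$ and the minibatches.

Now let $n\to\infty$. Since $\Sigma^n$ increases to $\Sigma\cap\operatorname{supp}\omega$, we have $\rho^\psi_{pq}\to\rho_{pq}$, and Step ① removes the marks. Also

$$\mathbb E\rho\lesssim\sum_{t\ge b}\gamma^{-t}\,\mathbb E|\xi_t|\lesssim\gamma^{-b}.$$

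In every regime, the exceptional fraction is $O_{\mathbb P}(\varepsilon)$ and the undecided fraction is $o_{\mathbb P}(\varepsilon)$. When $N\varepsilon$ is bounded, there are no undecided neurons with probability tending to one. When $N\varepsilon\to0$, the same holds for all exceptional neurons. The wide-regime limit depends only on the minibatches, so different widths share it. If $N\varepsilon$ has no limit, we argue along subsequences.

**Step ④: The chord at time $T$.** We now stop conditioning on the minibatches. Hoeffding's inequality and $\log T=o(B)$ give $\max_{t\le T}\sup|e_t|\to0$ in probability. By lem. B.2, types persist until time $T$, and decided neurons end within $o_{\mathbb P}(1)$ of their wells. The fraction of type $(p,q)$ thus differs from $\pi_{pq}$ by at most the undecided fraction.

Apply lem. A.2 to the two branches, with $\mathcal G$ the non-exceptional neurons. At time $T$,

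$$D\lesssim\theta^{T-T_0}+\nu(\mathcal G^c)+\sum_{t<T}\theta^{T-t}\big(\sup|e^{\rm A}_t|+\sup|e^{\rm B}_t|\big)=O_{\mathbb P}(\varepsilon).$$

Here we used $T_0\le\frac14\log^2B+1$ and $\mathbb E\sup|e_t|\lesssim\varepsilon$. It follows that $\sup_s|F_{\rm ev}'(s)|=O_{\mathbb P}(\varepsilon)$, so $J=O_{\mathbb P}(\varepsilon^2)$. Moreover, $F_{\rm ev}(s)\to F^*_{\rm ev}$ in probability, because at a large fixed time all but a small mass of neurons have entered their reference well for good.

With $\Delta:=z(1)-z(0)$,

$$C''(s)=\nabla\ell_{\rm ev}(F_{\rm ev}(s))\cdot\nu\big[D^2\Phi_{\rm ev}(z(s))[\Delta,\Delta]\big]+O(|F'_{\rm ev}(s)|^2).$$

Non-exceptional neurons contribute $O(D^2)=O_{\mathbb P}(\varepsilon^2)$, and undecided neurons contribute $o_{\mathbb P}(\varepsilon)$. Neurons of type $(p,q)$ contribute $\pi_{pq}g''_{pq}(s)+o_{\mathbb P}(\varepsilon)$, uniformly in $s$. Both $C$ and $g_{pq}$ vanish at $0$ and $1$, so integrating twice gives (4). If no neuron is exceptional, only the $O_{\mathbb P}(\varepsilon^2)$ terms remain. Together with $G=C+J$ and Step ③, this proves the theorem. ∎

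## D Proof of Theorem 4.2

**Step ①: A boundary exists.** Let $\Omega:=\{\omega>0\}$. Every reference orbit converges to a critical point, by lem. A.1(i), (6) and contraction in the wells. The points converging to saddles of index at least two form a relatively closed subset of $\Omega$, by lem. A.4.

Two orbits that remain in one saddle box cannot differ by a nonzero vector in the cone. This subset is therefore covered by countably many Lipschitz images of subsets of $\mathbb R^{d-1}$. It has zero $d$-dimensional Hausdorff measure, so it does not disconnect $\Omega\subset\mathbb R^{d+1}$.

If every $\Sigma_{pq}\cap\Omega$ with $p\ne q$ were empty, the limiting well would extend to a locally constant function on the rest of $\Omega$. This contradicts (P1). Fix $p\ne q$ with $\Sigma_{pq}\cap\Omega\ne\emptyset$.

**Step ②: Noise moves the boundary.** The field $Y$ is centered Gaussian and continuous in $z$. It suffices to find one $z\in\Sigma_{pq}\cap\Omega$ where its variance is positive, since then $\rho_{pq}+\rho_{qp}>0$ almost surely. Suppose there is no such point.

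The operator $\mathsf R$ is bounded in $\|\cdot\|$ by lem. A.3(iii). Its inverse is bounded by lem. B.3, applied with $\nu=\mu$ to finitely supported perturbations of size $\varepsilon$. Since $\sum_t\gamma^t|c_t(z)|<\infty$, the functional $\xi\mapsto\sum_tc_t(z)\cdot(\mathsf R^{-1}\xi)_t$ is an absolutely convergent series in the $\xi_t$.

By (P2), there is $t_3\ge b$ with $\Gamma(\bar F_t)\succ0$ for $t\ge t_3$. Zero variance forces all coefficients from time $t_3$ on to vanish. Evaluate the functional at $\mathsf Rv'$, where $v'$ is supported at a single time $t\ge t_3$. This gives

$$D\Phi(\bar X_t(z))\,n_{t+1}(z)=0\qquad\text{for all }t\ge t_3\text{ and }z\in\Sigma_{pq}\cap\Omega.\tag{11}$$

Normalizing $n_{t+1}$ and letting $t\to\infty$ yields $D\Phi(\chi)e_\chi=0$ at the limiting saddle. By (P3), $\chi=0$ and $\varphi(0)=0$.

The origin is then fixed by every $S_u$. Its unstable branches end at $p$ and $q$, so a neighborhood of $0$ in $\Sigma$ lies in $\Sigma_{pq}\cap\Omega$. Near the origin,

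$$\nabla\Phi_m(z)=E_mz+o(|z|),\qquad E_m:=\varphi'(0)\begin{pmatrix}0&x_m^\top\\x_m&0\end{pmatrix}.$$

The hypersurface $\bar X_t(\Sigma)$ has normal $n_t(0)$ at $0$. Dividing (11) by $|\bar X_t(z)|$ and letting $z\to0$ shows that $E_mn_{t+1}(0)$ is parallel to $n_t(0)$. Letting $t\to\infty$, the vector $e_\chi=(e_a,e_w)$ is an eigenvector of every $E_m$.

It is also an eigenvector of $\sum_mu^*_mE_m$ with nonzero eigenvalue, so $\varphi'(0)e_a\ne0$. Every $x_m$ is therefore parallel to $e_w$, contradicting (P3).

**Step ③: Defectors create a barrier.** For the training objective,

$$g_{pq}(s)=V_*((1-s)p+sq)-(1-s)V_*(p)-sV_*(q).$$

Let $g:=\sum k_{pq}g_{pq}$ with $k_{pq}\ge0$ not all zero. Since wells are critical points, $g'(0)=g'(1)$. If this number is nonzero, $g$ is positive near one endpoint. If it is zero, $g$ is positive near $0$ because $g''(0)>0$. Thus $\max g>0$. For the training loss, each $g_{pq}$ is larger by $\frac\lambda2s(1-s)|p-q|^2$, so the same conclusion holds.

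If no neuron is exceptional, each $z(s)$ stays near one well, and the predictions stay near $F^*$ along the chord. Writing $F(s):=\nu[\Phi(z(s))]$, the training objective then satisfies

$$\mathcal L''(s)\ge\nu\big[\Delta^\top\nabla^2V_{\nabla\ell(F(s))}(z(s))\,\Delta\big]\ge0,$$

so its barrier is zero. Up to an event of vanishing probability, the barrier is therefore positive exactly when some $\pi_{pq}$ is. Theorem 4.1 now gives (5). ∎

## E Proof of Proposition 5.1

**Step ①: Every potential has at most two wells.** At a critical point of $V_u$, the component of $w$ orthogonal to the inputs vanishes, and

$$\lambda a=-\sum_mu_m\tanh w_m,\qquad\lambda w_m\cosh^2w_m=-au_m.$$

The second equation determines $w_m$ from $a$, and $a=0$ gives the origin. For $a\ne0$, the first becomes

$$\lambda^2=\sum_mu_m^2\,k(w_m),\qquad k(w):=\frac{\tanh w}{w\cosh^2w},\quad k(0):=1.$$

For $u\ne0$, the right side decreases strictly from $|u|^2$ to $0$ as $|a|$ grows. So the origin is the only critical point if $|u|\le\lambda$, and there are exactly two more, $\pm p(u)$, if $|u|>\lambda$.

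Suppose $|u|>\lambda$. The Hessian at the origin has eigenvalues $\lambda$ and $\lambda\pm|u|$, so its index is one. At $\pm p(u)$, the $w$-block is diagonal in a basis extending the inputs. Its entries are $\lambda(1+2w_m\tanh w_m)\ge\lambda$ along the inputs and $\lambda$ otherwise. Its Schur complement is at least

$$\lambda^{-1}\sum_mu_m^2\big(k(w_m)-\cosh^{-4}w_m\big)>0,$$

because $\sinh w\cosh w>w$ for $w>0$. Thus $\pm p(u)$ are nondegenerate minima, and they are global by coercivity.

**Step ②: The reference run converges.** By (2), the training objective decreases by at least $\frac\eta2\mu[|\nabla V_{\bar u_t}(\bar X_t)|^2]$ per step. These quantities therefore tend to zero, and so does $\bar u_{t+1}-\bar u_t$.

For every limit point $(\mu',u)$ of the law of $\bar X_t$ together with $\bar u_t$, the measure $\mu'$ is supported on critical points of $V_u$, and $u=\nabla\ell(\mu'[\Phi])$. If $|u|\le\lambda$, then $\mu'$ is concentrated at $0$ and $u=\nabla\ell(0)$, a contradiction. So $\bar u_t$ eventually lies in a compact subset of $\{|u|>\lambda\}$.

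By uniform contraction, for large $t$ the map $S_{\bar u_t}$ sends balls of a small fixed radius around $\pm p(\bar u_t)$ into those around $\pm p(\bar u_{t+1})$. The mass in these balls is eventually nondecreasing, with some limit $m_\infty$. Since $\Phi$ is even and $\Phi(0)=0$, every limit point $F$ of $\bar F_t$ satisfies $F=m_\infty\Phi(p(u))$ with $u=\nabla\ell(F)$.

For two limit points $F,F'$, add the inequalities $V_u(p(u))\le V_u(p(u'))$ and $V_{u'}(p(u'))\le V_{u'}(p(u))$. This gives $(u-u')\cdot(F-F')\le0$. Strict convexity of $\ell$ forces $F=F'$.

**Step ③: The remaining conditions.** Since $V_*$ decreases strictly along nonconstant orbits, all connecting orbits run from the origin to a well. They lower the index, and they are transversal because basins of wells are open. This proves assumption 3.1.

Each $S_u$ is odd and $\omega$ is even, so by (7) both wells attract mass $\frac12$. This gives (P1). The law of total covariance gives

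$$\Gamma(F^*)\succeq\operatorname{diag}\big(\mathbb P(m)\operatorname{Var}(\partial_f\ell(F^*_m,y)\mid m)\big)\succ0,$$

which is (P2). Finally, (P3) holds because the origin is the only saddle, $\tanh0=0$, and $M\ge2$. ∎
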